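# THE SMOOTHNESS THRESHOLD FOR GENERALIZED BUNDLE METHODS WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frangioni's convergence theorem for the serious steps of generalized bundle methods assumes that the convex objective is $^*$-compact. We determine how smooth the stabilizing term must be to make this assumption unnecessary in $\mathbb R^n$, $n\ge2$, when the proximal parameter is constant. If the derivatives of order $n-1$ of the stabilizing term are Lipschitz near the origin, then every infinite sequence of serious steps is minimizing, for every finite convex objective. Hölder continuity with all exponents below 1 is not enough, even if all steps are exact and the objective is Lipschitz and attains its minimum. More precisely, for moduli of continuity $s\exp\big(c\sqrt{\ln(1/s)\ln\ln(1/s)}\big)$, convergence holds if $c<\sqrt{2n(n-1)}$ and can fail if $c>\sqrt{2n(n-1)}$. The case of equality is left open. The convergence result also covers two rules for varying the proximal parameter. If the parameter is only bounded away from zero, even a polynomial stabilizing term can fail in $\mathbb R^4$.

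**Key words.** nondifferentiable optimization, bundle methods, nonquadratic stabilization, unbounded level sets

**AMS subject classifications.** 90C25, 65K05

**Introduction.** Consider the problem
$$(\Pi)\qquad v(\Pi)=\inf_x\{f(x):x\in\mathbb R^n\},$$
where $n\ge 2$ and $f$ is finite and convex. A generalized bundle method [Fr02] keeps a current point $\bar x$ and a convex model $f_\beta\le f$, and solves the master problem
$$\inf_d\{f_\beta(\bar x+d)+D_t(d)\}.\tag{0.1}$$
If the solution $d^*$ gives a sufficient decrease of $f$, the method moves to $\bar x+d^*$. This is a *serious step* (SS).

Theorems 6.4 and 7.1 of [Fr02] show that the current points form a minimizing sequence when $f$ is $^*$-*compact*, that is,
$$\sup\{\operatorname{dist}(x,\{f\le l\}):f(x)\le L\}<\infty\qquad\forall L\ge l>v(\Pi).$$
No such hypothesis is needed for the Euclidean stabilizing term [CL93]. We ask how regular a general stabilizing term must be for the hypothesis to be removed. The answer depends on the dimension.

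For $c\ge0$ and small $s>0$, let
$$\omega_c(s)=\exp\Big(c\sqrt{\ln(1/s)\,\ln\ln(1/s)}\Big),\qquad c_n=\sqrt{2n(n-1)}.$$
We call a function on $\mathbb R^n$ *$c$-smooth* if it is of class $C^{n-1}$ near $0$ and its derivatives of order $n-1$ have modulus of continuity $O(s\,\omega_c(s))$ there. Thus $0$-smooth means $C^{n-1,1}$ near $0$. Every $c$-smooth function is $C^{n-1,\alpha}$ near $0$ for all $\alpha<1$.

For stabilizing terms $D$ with the basic properties recalled in section 1, we prove the following.

- If $D$ is $c$-smooth for some $c<c_n$ and $t$ is constant, then every infinite sequence of SS is minimizing, whatever $f$ is (Theorem 3.3). No relation between $D(d)$ and $D(-d)$ is assumed. The parameter may also vary according to rule (T1) or (T2) below.
- For every $c>c_n$ there are a strictly convex $c$-smooth $D$ and a Lipschitz $f$ with minimum value $-1$ such that the method with $t=1$ performs only exact SS, yet $f(\bar x)\to0$ (Theorem 4.2).
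- The rules on $t$ cannot be replaced by the lower bound on $t$ that suffices in [Fr02]. There is a counterexample in $\mathbb R^4$ with $D_t=D/t$, $t\ge1$, and $D$ a quartic polynomial (Theorem 4.3).

In particular, for constant $t$, a Lipschitz gradient is enough in the plane, two continuous derivatives are not enough in $\mathbb R^3$, and $C^\infty$ is enough in every dimension.

Section 1 recalls what we need about the algorithm. In section 2 we derive from smoothness a property of the chords of the level sets of $D$, and in section 3 we show that this property forces convergence. Section 4 contains the two examples, and section 5 draws consequences for the three-level algorithm and for Lagrangian relaxation. Earlier work is discussed in section 6, and section 7 concludes.

The scalar product is $v\cdot w$, the norm $\|\cdot\|$ is Euclidean, and $B(\rho)$ is the closed ball of radius $\rho$ around $0$. We write $D^*$ for the conjugate of $D$ and $S_e=\{d:D(d)\le e\}$ for its level sets. The $r$th derivative of $D$ along $v$ is $\partial_v^rD$. The letter $C$ denotes constants that do not depend on the running indices.

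## 1. The algorithm

Throughout, $D:\mathbb R^n\to[0,+\infty]$ is closed and convex, and

(D) $\quad D(0)=0$, the sets $S_e$ are compact, $0\in\operatorname{int}\operatorname{dom}D$, and $\partial D(0)=\{0\}$.

These are properties (P1), (P2), and (P5′) of [Fr02]. By convexity,
$$S_e\subseteq S_{ae}\subseteq aS_e\qquad\forall a\ge1.\tag{1.1}$$
The function $D^*$ is nonnegative, has compact level sets, and vanishes only at $0$. Hence
$$D^*(g_k)\to0\quad\Rightarrow\quad g_k\to0.\tag{1.2}$$

Runs with finitely many SS need no compactness assumption [Fr02, Theorem 6.3], so we study only runs with infinitely many. Null steps and the management of the bundle then play no role. Fix $m\in(0,1]$.

DEFINITION 1.1. *An* SS sequence *consists of points $\bar x_{i+1}=\bar x_i+d_i$ $(i\ge0)$, parameters $t_i>0$, closed convex models $f_i\le f$, and vectors $w_i$ such that*
$$-w_i\in\partial f_i(\bar x_{i+1}),\qquad w_i\in\partial D_{t_i}(d_i),\qquad f(\bar x_{i+1})\le f(\bar x_i)-m\pi_i,$$
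*where $\pi_i=f(\bar x_i)-f_i(\bar x_{i+1})$.*

The inclusions are the optimality conditions of (0.1), and $-w_i$ is the dual solution $z_i^*$ of [Fr02, Lemma 2.1]. The inequality is the descent test. The subgradient inequality gives
$$f(y)\ge f(\bar x_i)-\pi_i-w_i\cdot(y-\bar x_{i+1})\qquad\forall y.\tag{1.3}$$
Taking $y=\bar x_i$, we obtain
$$\pi_i\ge w_i\cdot d_i=D_{t_i}(d_i)+D_{t_i}^*(w_i)\ge0.\tag{1.4}$$
Thus $f(\bar x_i)$ is nonincreasing. If it is bounded below, then $\sum_i\pi_i<\infty$.

We consider the two standard dependences on $t$, forms (3.4) and (3.3) of [Fr02], with the following rules:

(T1) $\quad D_t=tD(\cdot/t)$ and $\sum_it_i=\infty$;

(T2) $\quad D_t=D/t$ and $0<\underline t\le t_i\le\bar t<\infty$.

A run with constant $t$ falls under (T1) for any family $\{D_t\}$: rename $D_t$ as $D$ and set $t_i=1$.

## 2. Conditions on $D$

Let $\psi_c(\rho)=\rho^n\omega_c(\rho)$. For small $\rho$ this function is continuous and increasing, and it tends to $0$ with $\rho$. The convergence proof uses smoothness only through the following *chord condition*.

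$(\mathrm C_c)$ There is $\kappa\ge1$ such that, for all small $\rho>0$ and $e=\psi_c(\rho)$,
$$(S_e-S_e)\cap B(\rho)\subseteq\kappa S_e .$$

In words, a short chord of a level set, translated to the origin, fits in a fixed multiple of that set. Nothing is required of long chords.

The condition is immediate in two cases. If $D$ is even, then $S_e-S_e=2S_e$. If $D(d)=O(\psi_c(\|d\|))$ near $0$, then $B(\rho)\subseteq\kappa S_e$ by (1.1). The second case includes $D=\operatorname{dist}(\cdot,K)^n$ for any compact convex set $K\ni0$, even if $0$ is on the boundary of $K$. A smooth $D$ need not belong to either case, because it may vanish to different orders in different directions.

THEOREM 2.1. *If $D$ satisfies* (D) *and is $c$-smooth, then it satisfies $(\mathrm C_c)$.*

*Proof.* We first sort directions by order of vanishing. For $1\le r\le n-1$, let
$$E_r=\{v:D(\lambda v)=o(|\lambda|^r)\text{ as }\lambda\to0\}.$$
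These are subspaces, because $D$ is convex and nonnegative. They decrease with $r$, and $E_1=\mathbb R^n$. Put $E=E_{n-1}$. For $2\le r\le n-1$, let $F_r$ be the orthogonal complement of $E_r$ in $E_{r-1}$, and let $F=\bigoplus_rF_r=E^\perp$.

By Taylor's formula, $v\in E_r$ if and only if $\partial_v^jD(0)=0$ for all $j\le r$. Hence, for small $v$,
$$D(v)\le C\|v\|^r\quad(v\in F_r),\qquad D(v)\le C\psi_c(\|v\|)\quad(v\in E).\tag{2.1}$$
Moreover, $\partial_v^rD(0)>0$ for nonzero $v\in F_r$. By continuity and compactness, there are $\chi>0$ and a closed ball $U$ around $0$, inside the region where $D$ is $C^{n-1}$, such that
$$\partial_v^rD(x)\ge\chi\|v\|^r\qquad\forall x\in U,\ v\in F_r,\ 2\le r\le n-1.\tag{2.2}$$

Let $S_e'=S_e\cap U$, and let $\Lambda_e$ be the linear map of $F$ that multiplies $F_r$ by $e^{1/r}$. By (2.1) and convexity, there is $a>0$ such that
$$\Lambda_e(B(a)\cap F)\subseteq S_e'\qquad\forall e\in(0,1].\tag{2.3}$$
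The convex sets $Z_e=\Lambda_e^{-1}\big((S_e'-S_e')\cap F\big)$ therefore contain $B(a)\cap F$. We claim that, for all small $e$, they lie in a fixed ball $B(R)$.

Suppose not. Then there are $e_k\to0$ and $b_k\in Z_{e_k}$ with $\|b_k\|\to\infty$ and $\hat b_k=b_k/\|b_k\|\to b$. Fix $L>0$. For large $k$, both $2L\hat b_k$ and $2L(b-\hat b_k)$ belong to $Z_{e_k}$, and so does their midpoint $Lb$. Thus $S'_{e_k}$ contains a segment $[p_k,p_k+L\Lambda_{e_k}b]$, and
$$h_k(\lambda)=D(p_k+\lambda\Lambda_{e_k}b)/e_k$$
takes values in $[0,1]$ for $\lambda\in[0,L]$.

Let $r$ be the largest index for which the component $b^r$ of $b$ in $F_r$ is nonzero. Then $e_k^{-1/r}\Lambda_{e_k}b\to b^r$. The derivatives of order $r$ are bounded on $U$, so (2.2) gives $h_k^{(r)}\ge\chi\|b^r\|^r/2$ on $[0,L]$ for large $k$. The $r$th finite difference of $h_k$ with step $L/r$ then yields
$$(L/r)^r\chi\|b^r\|^r/2\le2^r .$$
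This is false for large $L$, which proves the claim.

By (1.1), (2.1), and the compactness of $S_1$, there is $\vartheta\in(0,1]$ such that, for small $\rho$ and $e=\psi_c(\rho)$,
$$\vartheta S_e\subseteq S_e',\qquad\vartheta(B(\rho)\cap E)\subseteq S_e'.$$
Take $b\in(S_e-S_e)\cap B(\rho)$ and split it as $b=b_E+b_F$ with $b_E\in E$ and $b_F\in F$. Then $\pm\vartheta b_E\in S_e'$, and
$$\vartheta b_F/2=(\vartheta b-\vartheta b_E)/2\in(S_e'-S_e')\cap F.$$
By the claim and (2.3), $\vartheta b_F/2\in(R/a)S_e$. Hence $b\in\vartheta^{-1}(1+2R/a)S_e$. □

## 3. Convergence of SS sequences

We show that a nonminimizing SS sequence must keep producing directions that lie far outside the symmetric convex hull of all later directions. A volume estimate then shows that there is not enough room for this in $\mathbb R^n$.

**3.1. Averaging the steps.** The first lemma does not use the chord condition.

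LEMMA 3.1. *Let* (D) *hold. Consider an SS sequence with $f(\bar x_i)$ bounded below, and suppose that there are $\tau_i>0$ with*
$$\sum_i\tau_i=\infty,\qquad\sum_i\tau_i\big[D(d_i/\tau_i)+D^*(w_i)\big]<\infty.\tag{3.1}$$
*Suppose also that no subsequence satisfies*
$$w_i\to0,\qquad\liminf w_i\cdot\bar x_i\ge0.\tag{3.2}$$
*Then, for each $\theta\in(0,1)$, there are vectors $u_l,g_l$, positive numbers $e_l\downarrow0$ $(l\ge0)$, and a summable sequence $W_l>0$ $(l\ge1)$ such that*
$$D(u_l)\le e_l,\qquad D^*(g_l)\le e_l,\qquad|g_l\cdot u_j|\le3e_l\quad\forall j\ge l,\tag{3.3}$$
$$|g_l\cdot u_{l-1}|\ge e_{l-1}W_l^{-\theta}\qquad\forall l\ge1.\tag{3.4}$$

*Proof.* Let $s_i=\sum_{j<i}\tau_j$. For $s\in[s_i,s_{i+1})$, put
$$x(s)=\bar x_i+(s-s_i)d_i/\tau_i,\qquad h(s)=D(d_i/\tau_i)+D^*(w_i).$$
By (3.1), $h$ is integrable on $[0,\infty)$. For $k\ge1$, let $I_k=[2^{k-1},2^{k+1}]$ and
$$a_k=2^{-k}+2\int_{I_k}h+\sum_{i:\,s_{i+1}\in I_k}\pi_i,\qquad e_k=\sum_{j\ge k}2^{-j}a_j,\qquad\eta_k=2^ke_k.$$
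Then $e_k\downarrow0$ and $\sum_k\eta_k\le2\sum_ka_k<\infty$. Also
$$a_k+\dots+a_j\le2^je_k\qquad\forall j\ge k.\tag{3.5}$$

Choose $\sigma_k\in[2^{k-1},2^k)$ where $h$ is at most its mean over that interval. Let $i(k)$ be the index with $\sigma_k\in[s_{i(k)},s_{i(k)+1})$, so that $i(k)\to\infty$. Set
$$g_k=w_{i(k)},\qquad u_k=2^{-k}\big(x(2^{k+1})-x(2^k)\big).$$
Then $D^*(g_k)\le e_k$, and $D(u_k)\le e_k$ by Jensen's inequality.

Let $j\ge k$. Fenchel's inequality gives $g_k\cdot u_j\le2e_k$. Together with (3.5), it also gives
$$g_k\cdot\big(x(2^j)-x(\sigma_k)\big)\le\int_{\sigma_k}^{2^j}(h+e_k)\le2\cdot2^je_k.\tag{3.6}$$
We next show that
$$g_k\cdot\big(x(2^{j+1})-x(\sigma_k)\big)\ge-2^je_k.\tag{3.7}$$
Write $i=i(k)$ and $y=x(2^{j+1})$. If $2^{j+1}\le s_{i+1}$, the left side is a nonnegative multiple of $w_i\cdot d_i\ge0$. Otherwise $s_{i+1}\in I_k\cup\dots\cup I_j$, so $\pi_i\le2^je_k$ by (3.5). Convexity and descent give $f(y)\le f(\bar x_i)$, and hence $w_i\cdot(y-\bar x_{i+1})\ge-\pi_i$ by (1.3). Adding $w_i\cdot(\bar x_{i+1}-x(\sigma_k))\ge0$ proves (3.7).

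Subtracting (3.6) from (3.7) gives $g_k\cdot u_j\ge-3e_k$. Thus (3.3) holds, and it is inherited by every subsequence. It remains to select a subsequence that satisfies (3.4).

By (1.2), $g_k\to0$. Since (3.2) is excluded, there is $\zeta>0$ with $g_k\cdot\bar x_{i(k)}\le-3\zeta$ for large $k$. By (1.4) and (3.6) with $j=k$,
$$g_k\cdot x(2^k)\le-3\zeta+\pi_{i(k)}+2\eta_k\le-2\zeta$$
for large $k$. Since $g_k\to0$, we can choose $J(k)<k$ with $J(k)\to\infty$ and $|g_k\cdot x(2^{J(k)})|\le\zeta$. Hence
$$\sum_{j=J(k)}^{k-1}\eta_j\,\frac{|g_k\cdot u_j|}{e_j}\ge\zeta.\tag{3.8}$$
Let $W(j,k)=\eta_j+\dots+\eta_{k-1}$. Then
$$\sum_{j=J(k)}^{k-1}\eta_jW(j,k)^{-\theta}\le\int_0^{W(J(k),k)}s^{-\theta}\,ds\to0.$$
Comparing with (3.8), we find for every large $k$ an index $j=j(k)\in[J(k),k)$ with $|g_k\cdot u_j|\ge e_jW(j,k)^{-\theta}$.

Regard $j(k)$ as the parent of $k$. This defines an infinite forest with finitely many roots. Each vertex has finitely many children, because $j(k)\to\infty$. By König's lemma there is a path $k_0<k_1<\cdots$ with $j(k_l)=k_{l-1}$. The numbers $W_l=W(k_{l-1},k_l)$ are sums of $\eta_j$ over disjoint ranges, so they are summable. Relabeling along this path gives (3.4). □

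**3.2. The volume estimate.** The dimension enters in the next lemma.

LEMMA 3.2. *If* (D) *and $(\mathrm C_c)$ hold and $c^2<\theta c_n^2$, then no sequences as in the conclusion of Lemma* 3.1 *exist.*

*Proof.* Suppose that they do. After discarding finitely many terms, we may assume that $\sum_lW_l\le1$, that $W_l^{-\theta}>7\kappa$, and that $e_l=\psi_c(\rho_l)$ with $\rho_l\downarrow0$ in the range of $(\mathrm C_c)$. The sets
$$X_l=B(\rho_l)\cup\{u_j:j\ge l\}$$
decrease with $l$, and $X_0$ is bounded.

We claim that, whenever $u_{l-1}=\sum_i\lambda_iy_i$ with at most $n$ vectors $y_i\in X_l$,
$$\max_i|\lambda_i|\ge M_l:=\frac{e_{l-1}}{e_l}\cdot\frac{W_l^{-\theta}}{7\kappa n}.\tag{3.9}$$
Let $S=S_{e_l}$ and $u=(e_l/e_{l-1})u_{l-1}$. Then $u\in S$ by (1.1), and $|g_l\cdot u|\ge e_lW_l^{-\theta}$. Put $\lambda=\max\{1,(e_l/e_{l-1})\sum_i|\lambda_i|\}$. Grouping the $y_i$ gives
$$u/\lambda=a+b,\qquad a\in\operatorname{conv}\{\pm u_j:j\ge l\}\subseteq S-S,\qquad b\in B(\rho_l).$$
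Since $b=u/\lambda-a$, both $b/2$ and $-b/2$ lie in $(S-S)\cap B(\rho_l)\subseteq\kappa S$. Fenchel's inequality gives $g_l\cdot y\le2e_l$ for $y\in S$, so $|g_l\cdot b|\le4\kappa e_l$. By (3.3), $|g_l\cdot a|\le3e_l$. Therefore $W_l^{-\theta}\le7\kappa\lambda$. This forces $\lambda>1$, and (3.9) follows.

Fix $l\ge n$. We build a list of linearly independent vectors and track the volume of the parallelepiped that they span, measured in its own dimension. Start with the empty list, of volume $1$. For $j=l,l-1,\dots,1$, perform the following two operations on the list, which lies in $X_j$.

1. If the list has fewer than $n$ vectors, append a vector of norm $\rho_j$ orthogonal to them, chosen so that $u_{j-1}$ lies in the new span. The volume is multiplied by $\rho_j$.
2. Expand $u_{j-1}$ in the list, and put it in place of a vector whose coefficient has the largest absolute value. By (3.9), the volume is multiplied by at least $M_j$. The list now lies in $X_{j-1}$.

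The final list lies in the bounded set $X_0$. Hence
$$\rho_l\rho_{l-1}\cdots\rho_{l-n+1}\prod_{j=1}^lM_j\le C.$$
The arithmetic–geometric mean inequality gives $\prod_{j\le l}W_j\le l^{-l}$, so
$$\prod_{j=1}^lM_j\ge\frac{e_0}{\rho_l^n\omega_c(\rho_l)}\,(7\kappa n)^{-l}\,l^{\theta l}.$$
Set $r_l=\ln(1/\rho_l)$ and $G_l=\sum_{i=1}^{n-1}(r_l-r_{l-i})\ge0$. Choose $\theta'<\theta$ with $c^2<\theta'c_n^2$. Taking logarithms, we obtain
$$G_l+\theta'\,l\ln l\le c\sqrt{r_l\ln r_l}\qquad\text{for large }l.\tag{3.10}$$
For $c=0$ this is already a contradiction.

For $c>0$, (3.10) has three consequences. First, $r_l\ge l$ for large $l$. Second, $r_{l-i}/r_l\to1$ for $i\le n-1$. Third, since $(a+b)^2\ge4ab$,
$$4\theta'G_l\,l\ln l\le c^2r_l\ln r_l.$$
Let $q_l=\ln\ln r_l$. By concavity, $q_l-q_{l-i}\le(r_l-r_{l-i})/(r_{l-i}\ln r_{l-i})$. The last two consequences therefore give
$$\sum_{i=1}^{n-1}(q_l-q_{l-i})\le\Big(\frac{c^2}{4\theta'}+o(1)\Big)\frac1{l\ln l}.$$
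Sum this from a fixed large index up to $l=L+n$. The $i$th term on the left telescopes to at least $iq_L-C$. Thus
$$\frac{n(n-1)}2\,q_L\le\Big(\frac{c^2}{4\theta'}+o(1)\Big)\ln\ln L.$$
Since $q_L\ge\ln\ln L$, we get $c^2\ge2n(n-1)\theta'$, contrary to the choice of $\theta'$. □

**3.3. The convergence result.**

THEOREM 3.3. *Let $D$ satisfy* (D). *Suppose that, for some $c<c_n$, $D$ is $c$-smooth or, more generally, satisfies $(\mathrm C_c)$. Then, for every finite convex $f$, every SS sequence obeying* (T1) *or* (T2) *has $f(\bar x_i)\to v(\Pi)$. If $v(\Pi)>-\infty$, then* (3.2) *holds along a subsequence.*

*Proof.* By Theorem 2.1 we may assume $(\mathrm C_c)$. If $f(\bar x_i)\to-\infty$ there is nothing to prove, so let $f(\bar x_i)$ be bounded below. Then $\sum_i\pi_i<\infty$.

Under (T1) we have $D_t^*=tD^*$, and (1.4) gives (3.1) with $\tau_i=t_i$. Under (T2), put $\tilde D=D/\underline t$. Then $\tilde D\le(\bar t/\underline t)D_{t_i}$ and $\tilde D^*\le D_{t_i}^*$, so (3.1) holds for $\tilde D$ with $\tau_i=1$. The function $\tilde D$ satisfies (D), and by (1.1) it also satisfies $(\mathrm C_c)$.

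Choose $\theta<1$ with $c^2<\theta c_n^2$. By Lemmas 3.1 and 3.2, some subsequence satisfies (3.2). From (1.3) and (1.4),
$$f(y)\ge f(\bar x_i)-\pi_i-w_i\cdot y+w_i\cdot\bar x_i\qquad\forall y.$$
Passing to the limit along that subsequence gives $f(y)\ge\lim_if(\bar x_i)$ for every $y$. □

## 4. Nonconvergent SS sequences

In both examples we first choose a polygonal path and then construct an objective that makes the method follow it. An SS is *exact* if $f_\beta(\bar x+d^*)=f(\bar x+d^*)$. An exact step passes the descent test for every $m\in(0,1]$.

**4.1. Constructing $f$ from a path.** Consider a bounded sequence $w_k$ and a sequence $\Delta_k$ in $\mathbb R^n$, for $k\ge k_0$. We call them *compatible* if the numbers $\eta_k=w_k\cdot\Delta_k$ are positive, $\sum_k\eta_k\le1$, and
$$w_k\cdot\Delta_j\ge\eta_j\quad(j>k),\qquad w_k\cdot\Delta_j\le\eta_j\quad(j<k),\qquad w_{k+1}\cdot\Delta_k\le-2.\tag{4.1}$$
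For such sequences, define
$$p_k=\sum_{k_0\le j<k}\Delta_j,\qquad\phi_k=\sum_{j\ge k}\eta_j,\qquad\ell_k(x)=\phi_k-w_k\cdot(x-p_k),$$
$$f=\max\Big\{-1,\ \sup_{k>k_0}\ell_k\Big\}.\tag{4.2}$$

LEMMA 4.1. *The function* (4.2) *is convex and Lipschitz, $\min f=f(0)=-1$, and $f=\ell_k$ on $[p_k,p_{k+1}]$ for $k>k_0$.*

*Suppose further that each $D_t$ is strictly convex and differentiable, and that $\nabla D_{t_k}(\Delta_k/T_k)=w_k$ for some $t_k>0$ and integers $T_k\ge1$. Start at $p_{k_0+1}$ and use the parameter $t_k$ for $T_k$ steps, for $k=k_0+1,k_0+2,\dots$. Let the oracle return the cut $\ell_k$ on $[p_k,p_{k+1})$, and let every model lie between the latest cut and $f$. Then all steps are exact SS, and $f(\bar x)\downarrow0$.*

*Proof.* For $k>k_0$, (4.1) gives
$$\ell_k(0)=\phi_k+w_k\cdot p_k\le\phi_k+\sum_{j<k-1}\eta_j-2\le-1.$$
Since the slopes are bounded, $f$ is finite and Lipschitz, and $f(0)=-1$.

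The first two inequalities in (4.1) give $\ell_k(p_j)\le\phi_j$ for all $j$ and $k$. Equality holds for $j=k$ and $j=k+1$. Hence $f=\ell_k$ on $[p_k,p_{k+1}]$, and the oracle is valid.

Let $d=\Delta_k/T_k$ and $\bar x=p_k+jd$ with $0\le j<T_k$. Then $\ell_k\le f_\beta\le f$, and the three functions agree at $\bar x+d$. The vector $d$ is the unique minimizer of $\ell_k(\bar x+\cdot)+D_{t_k}$, so it is also the unique solution of (0.1). The step is exact. By induction the method follows the path, and $f(p_k)=\phi_k\downarrow0$. □

The lemma applies to every $\beta$-strategy that inserts the latest cut, including the one that keeps all cuts. It also applies to the exact proximal point method, $f_\beta=f$, which involves no choice of subgradients. In our examples $D_t^*(w_k)>0$, so the stopping test of [Fr02] with zero tolerance is never satisfied.

**4.2. Sharpness of the smoothness assumption.**

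THEOREM 4.2. *Let $n\ge2$ and $c>c_n$. There is a strictly convex, $c$-smooth function $D\in C^{n-1}(\mathbb R^n)$ satisfying* (D), *with*
$$D(d)\ge\|d\|^n\quad\forall d,\qquad D(d)=O\big(\|d\|^n\omega_c(\|d\|)\big)\quad\text{as }d\to0,$$
*for which the following holds. There is a Lipschitz convex $f$ with $\min f=-1$ on which the method with the fixed stabilizing term $D$, run as in Lemma* 4.1, *performs only exact SS and has $f(\bar x)\to0$.*

*Proof.* Put $\nu=n-1$, and choose $\epsilon>0$ with $(1+\epsilon/2)c_n<c$. All indices are at least $k_0$, which is taken large enough for the estimates below.

*Step 1: the directions.* For $j=q\nu+s$ with $0\le s<\nu$, let $b_j=(q,\mathbf e_s)\in\mathbb R\times\mathbb R^\nu$, where $\mathbf e_0,\dots,\mathbf e_{\nu-1}$ are the unit vectors of $\mathbb R^\nu$. Let
$$a_k=\Big(1,\ \big(\lfloor(s-k)/\nu\rfloor\big)_{s=0}^{\nu-1}\Big),\qquad\bar b=(1,0,\dots,0).$$
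Then
$$a_k\cdot b_j=\lfloor(j-k)/\nu\rfloor,\qquad a_k\cdot\bar b=1,\qquad\|a_k\|+\|b_k\|\le Ck.$$
Thus $a_k$ is orthogonal to $n-1$ consecutive vectors $b_j$. Its products with all earlier ones are negative, and those with all later ones are positive.

*Step 2: the scales.* Define
$$v_k=\exp\Big(-\frac{k^2\ln k}{n\nu}\Big),\qquad\delta_k=8v_{k+\nu},\qquad\gamma_k=(k!)^{1+\epsilon}\,v_kv_{k+1}\cdots v_{k+\nu-1},$$
$$d_k=v_kb_k+\delta_k\bar b,\qquad w_k=\gamma_ka_k,\qquad e_k=w_k\cdot d_k=\gamma_k\delta_k.$$
For fixed $i$,
$$\ln\frac{v_k}{v_{k+i}}=\frac{2i}{n\nu}\,k\ln k+O(k).\tag{4.3}$$
Since $\sum_{i=1}^\nu2i/(n\nu)=1$ and $\ln k!=k\ln k+O(k)$, it follows that
$$\ln\frac{e_k}{v_k^n}=\epsilon k\ln k+O(k),\qquad\ln\frac{\gamma_k}{\delta_k^\nu}=(2+\epsilon)k\ln k+O(k).\tag{4.4}$$
Also
$$\gamma_{k+1}/\gamma_k=(k+1)^{1+\epsilon}v_{k+\nu}/v_k\to0.\tag{4.5}$$
We may therefore assume that $v_{k+1}\le v_k/16$, $\gamma_{k+1}\le\gamma_k/2$, and $v_k,\gamma_k\le1$. In particular, $\delta_k\le v_k/2$ and $w_k\to0$.

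From $w_k\cdot d_j=\gamma_k\big(v_j\lfloor(j-k)/\nu\rfloor+\delta_j\big)$ we obtain
$$w_k\cdot d_j\le-\gamma_kv_j/2\quad(j<k),\qquad e_j\le w_k\cdot d_j\le e_k/4\quad(j>k).\tag{4.6}$$
For the last bound, note that $\delta_j\le\delta_k/8$. Moreover, if $q=\lfloor(j-k)/\nu\rfloor\ge1$, then $qv_j\le q2^{1-q}v_{k+\nu}\le\delta_k/8$.

*Step 3: the path.* Let $T_k=\lceil4/(\gamma_{k+1}v_k)\rceil$ and $\Delta_k=T_kd_k$. By (4.5),
$$\eta_k=T_ke_k\le\frac{8\gamma_k\delta_k}{\gamma_{k+1}v_k}=\frac{64}{(k+1)^{1+\epsilon}},$$
so $\sum_k\eta_k\le1$ for large $k_0$. All three inequalities in (4.1) follow from (4.6). The sequences are therefore compatible. By Lemma 4.1, it remains to construct $D$ with $\nabla D(d_k)=w_k$.

*Step 4: the stabilizing term.* Let $R(d)=\|d\|^n$, $h_k=w_k-\nabla R(d_k)$, and $\bar e_k=h_k\cdot d_k$. We have $\|d_j\|\le Cjv_j$ and $\|\nabla R(d_k)\|\le Ck^\nu v_k^\nu$. By (4.4), $k^nv_k^n=o(e_k)$. Since $e_k\le\gamma_kv_k$, also $k^nv_k^\nu=o(\gamma_k)$. Hence, uniformly in $j$,
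$$|\nabla R(d_k)\cdot d_j|=o(e_k)\quad(j\ge k),\qquad|\nabla R(d_k)\cdot d_j|=o(\gamma_k)\,v_j\quad(j<k).$$
Together with (4.6), this gives
$$\bar e_k=(1+o(1))e_k>0,\qquad\|h_k\|\le Ck\gamma_k,\qquad h_k\cdot d_j\le\bar e_k/2\quad(j\ne k).\tag{4.7}$$

Fix a convex function $\varphi\in C^\infty(\mathbb R)$ with $\varphi=0$ on $(-\infty,1/2]$ and $\varphi'=1$ on $[1,\infty)$. Define
$$D(d)=\|d\|^n+\sum_{k\ge k_0}\bar e_k\,\varphi\Big(\frac{h_k\cdot d}{\bar e_k}\Big).\tag{4.8}$$
Let $\Omega_k=k^n\gamma_k\delta_k^{-\nu}$. By (4.7), for $1\le p\le n$, the derivatives of order $p$ of the $k$th summand are bounded on $\mathbb R^n$ by
$$C\|h_k\|^p\,\bar e_k^{\,1-p}\le C\Omega_k\delta_k^{\,n-p}.\tag{4.9}$$
By (4.4) and (4.3),
$$\ln\Omega_k=(2+\epsilon)k\ln k+O(k),\qquad\frac{\Omega_{k+1}\delta_{k+1}}{\Omega_k\delta_k}\to0.\tag{4.10}$$
Each summand vanishes near $0$, and the bounds (4.9) are summable for $p\le n-1$. Hence $D\in C^{n-1}(\mathbb R^n)$, the series can be differentiated termwise, and all derivatives of $D$ of order at most $n-1$ vanish at $0$.

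The summands are convex and nonnegative, so $D$ is strictly convex, $D\ge R$, and (D) holds. By (4.7), only the $k$th summand has a nonzero gradient at $d_k$. Thus
$$\nabla D(d_k)=\nabla R(d_k)+h_k=w_k.$$

*Step 5: the modulus of continuity.* The derivatives of order $n-1$ of $R$ are Lipschitz, since $R$ is homogeneous of degree $n$ and smooth away from $0$. Let $s$ be small, and choose $K$ with $\delta_{K+1}<s\le\delta_K$. By (4.9) and (4.10), the modulus of continuity at $s$ of the derivatives of order $n-1$ of $D$ is at most
$$Cs+C\sum_k\Omega_k\min\{s,\delta_k\}\le Cs\sum_{k\le K+1}\Omega_k\le s\exp\big((2+\epsilon+o(1))K\ln K\big).$$
On the other hand, $\ln(1/s)\sim K^2\ln K/(n\nu)$ and $\ln\ln(1/s)\sim2\ln K$. Therefore
$$\ln\omega_c(s)\sim(2c/c_n)K\ln K.$$
Since $2c/c_n>2+\epsilon$, the function $D$ is $c$-smooth. The upper bound on $D$ near $0$ follows from Taylor's formula. □

For this $D$, both families $D/t$ and $tD(\cdot/t)$ satisfy (P1)–(P5), (P3″), and (P5′) of [Fr02], and both reduce to $D$ at $t=1$. So $^*$-compactness cannot be deleted from [Fr02, Theorem 6.4], nor replaced by the existence of a minimizer. For $n=2$, the function (4.8) is even strongly convex.

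**4.3. The role of the $t$-strategy.** Theorem 6.4 of [Fr02] allows any parameters bounded away from zero. We now show that the upper bound in (T2) cannot be dropped from Theorem 3.3.

THEOREM 4.3. *On $\mathbb R^2\times\mathbb R^2$, let*
$$D_t(d',d'')=\frac1t\Big(\frac12\|d'\|^2+\frac14\|d''\|^4\Big).$$
*There are a Lipschitz convex $f$ with $\min f=-1$ and a sequence of parameters $t\ge1$ for which the method, run as in Lemma* 4.1, *performs only exact SS and has $f(\bar x)\to0$.*

*Proof.* For even $k$, call the first block *leading*, and set
$$t_k=2^{3k^2},\qquad T_k=1,\qquad\rho_k=2^{-(3k^2+k)/2}.$$
For odd $k$, call the second block leading, and set
$$t_k=1,\qquad T_k=2^{2k^2},\qquad\rho_k=2^{-(6k^2+3k)/4}.$$
Let $\sigma_k=8^k\rho_{k-1}$, $b_k=(\cos2^{-k},\sin2^{-k})$, and $a_k=(\sin2^{-k},-\cos2^{-k})$. Let $w_k$ equal $\rho_kb_k$ in the leading block and $\sigma_ka_k$ in the other block. Define $\Delta_k$ by $\nabla D_{t_k}(\Delta_k/T_k)=w_k$.

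A gradient of norm $g$ corresponds to a parallel step of length $tg$ in the first block and $(tg)^{1/3}$ in the second. Hence $\Delta_k$ equals $L_kb_k$ in the leading block and $H_ka_k$ in the other, where, for both parities,
$$\rho_kL_k=2^{-k},\qquad L_k=2^{3k^2/2+O(k)},\qquad H_k=2^{k^2/2+O(k)},\qquad\sigma_k=2^{-3k^2/2+O(k)}.$$
For $k\ge k_0$ with $k_0$ large, we therefore have
$$\rho_{k+1}\le\rho_k/2,\qquad\sigma_{k+1}\le\sigma_k/2,\qquad\sigma_k\ge8^k\rho_k,\qquad H_k\le L_k/2,$$
and $0<\eta_k=\rho_kL_k+\sigma_kH_k\le2^{1-k}$. We verify (4.1).

If $j$ and $k$ have the same parity, then
$$w_k\cdot\Delta_j=\cos(2^{-k}-2^{-j})\,(\rho_kL_j+\sigma_kH_j).$$
The cosine lies in $[1/2,1]$. So this is at most $\eta_j$ for $j<k$ and at least $\eta_j$ for $j>k$.

If the parities differ, then
$$w_k\cdot\Delta_j=\sin(2^{-k}-2^{-j})\,(\sigma_kL_j-\rho_kH_j),$$
and the last factor is at least $\sigma_kL_j/2$. The product is therefore negative for $j<k$. For $j=k-1$ it is at most $-4^k\sin2^{-k}\le-2$. For $j>k$ it is at least $2^{-k-3}8^k\rho_jL_j\ge2^{1-j}\ge\eta_j$.

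The sequences are compatible, and Lemma 4.1 applies. □

## 5. Extensions

**5.1. The three-level algorithm.** Letting $t\to\infty$ does not repair the example of Theorem 4.2. Take $D_t=tD(\cdot/t)$ with $D$ from (4.8). Then $\nabla D_{T_k}(\Delta_k)=w_k$, so one exact step with $t=T_k$ leads from $p_k$ to $p_{k+1}$. The numbers $T_k$ increase to $\infty$.

At this step the aggregate linearization error $\alpha^*$ is zero. The quantity $\alpha^*+\mu D_t^*(w_k)$ in the stopping test of [Fr02, Figure 1] is thus at most $\mu\eta_k$. With tolerances $\mu\phi_k\downarrow0$, we obtain a run of the three-level algorithm in which each call of the inner algorithm makes one step, and $f(\bar x)\to0>v(\Pi)$. Hence $^*$-compactness cannot be deleted from [Fr02, Theorem 7.1] either.

**5.2. Lagrangian relaxation.** Let $U\subset\mathbb R\times\mathbb R^n$ be nonempty, compact, and convex, and consider
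$$\max\{u_0:(u_0,z)\in U,\ z=0\}.\tag{5.1}$$
Its dual function is $f(x)=\max\{u_0+z\cdot x:(u_0,z)\in U\}$. With the cutting plane model, the right side of (1.3) is a convex combination of cuts. Its coefficients form the aggregate solution
$$u_i^*=\big(f(\bar x_i)-\pi_i+w_i\cdot\bar x_{i+1},\ -w_i\big)\in U.$$

COROLLARY 5.1. *If* (5.1) *is feasible and the hypotheses of Theorem* 3.3 *hold, then some cluster point of $\{u_i^*\}$ solves* (5.1). *With the stabilizing term* (4.8), *all cluster points can be nonoptimal, even though $f(\bar x_i)\to\min f$, $w_i\to0$, and all steps are exact.*

*Proof.* Along a subsequence satisfying (3.2), every cluster point of $\{u_i^*\}$ has $z=0$ and $u_0\ge v(\Pi)$. It is optimal by weak duality.

For the second statement, use the data of Theorem 4.2. For $j<k$ we have $w_k\cdot\Delta_j\ge-8(k-j)\gamma_k/\gamma_{j+1}$. Since $\gamma_{k+1}\le\gamma_k/2$, the numbers $\ell_k(0)$ are bounded. Let $U$ be the closed convex hull of $(0,0)$ and the points $(\ell_k(0),-w_k)$, $k>k_0$.

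The dual function is $\max\{0,\sup_k\ell_k\}$. The method follows the same path as before, and the path is now minimizing. But every $u_i^*$ is one of the points $(\ell_k(0),-w_k)$, so its objective value is at most $-1$. The optimal value of (5.1) is $0$. □

Thus the statement on cluster points in [Fr02, section 9.2] needs an additional hypothesis, such as boundedness of $\{\bar x_i\}$.

## 6. Comparisons

**6.1. Convergence results.** For the Euclidean stabilizing term, convergence of the values without compactness is classical, both for the proximal point method [Gu91] and for bundle methods [CL93]. Kiwiel [Ki99] obtains it for bundle methods with Bregman distances. These proofs control a distance from the current point to a fixed comparison point. For a general $D$ no such estimate is available. Already for non-Euclidean norms, a step can increase the distance to the solution set; see, for example, [RQ26].

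Laude and Patrinos [LP23] study proximal steps with a general smooth, strictly convex $D$, in the wider setting of monotone inclusions. They obtain convergence of the whole sequence for radial $D$. In general they obtain subsequential results, and use coercivity to bound the iterates.

The closest earlier results are those of [Fr02]. Besides the theorem for $^*$-compact functions, Theorem 6.3 there proves convergence under the hypothesis $\liminf z_i^*\cdot\bar x_i=0$. Our Theorem 3.3 shows that the version (3.2) of this hypothesis follows from conditions on $D$ and $t$ alone, when $f$ is bounded below.

**6.2. Counterexamples and techniques.** It is well known that a stationary sequence of a convex function need not be minimizing. This motivates the study of asymptotically well-behaved functions [Au97]. Theorems 4.2 and 4.3 show that such sequences can be generated by exact generalized proximal steps. Bolte and Pauwels [BP22] construct smooth convex functions on which several classical methods have bounded, nonconvergent iterates. In our examples the iterates are unbounded and the values converge to the wrong limit.

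Two devices in the proofs are standard. The construction (4.2) of a convex function from prescribed slopes is the one used for cyclically monotone mappings [Ro70, Theorem 24.8]. The exchange operation in Lemma 3.2 is the determinant argument behind Auerbach bases and barycentric spanners [AK08]. We know of no earlier use of it in this setting, and of no earlier dimension-dependent smoothness condition for these methods.

## 7. Conclusions

For a constant proximal parameter, $^*$-compactness of $f$ can be replaced by $C^{n-1,1}$ regularity of $D$ near the origin. It cannot be replaced by $C^{n-1,\alpha}$ regularity for all $\alpha<1$. Within the scale of moduli $s\,\omega_c(s)$, the transition occurs at $c=\sqrt{2n(n-1)}$. The same constant separates convergence from possible failure under the growth bound $D(d)=O(\|d\|^n\omega_c(\|d\|))$.

We have not decided the case $c=c_n$. We also do not claim that the chord condition is necessary for an individual $D$, and Theorem 3.3 gives no rate of convergence.
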